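\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\begin{document}
\title{Riemannian Stochastic Hybrid Gradient Algorithm with a Fixed Step Size: Optimal Curvature-Free Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Riemannian stochastic hybrid gradient (R-SHG) algorithm mixes the R-SGD, R-SVRG and R-SRG directions with time-varying weights. Its known fixed-step guarantees need a full gradient in every outer loop and a step that shrinks with the loop length. We ask what the weights can achieve when the outer loop is removed and the step is frozen at $1/(4L)$. For geodesically convex $L$-smooth samples on any complete manifold, the last iterate is $\eps$-stationary after $\mathcal O((L\Delta+\sigma^2)\eps^{-2})$ stochastic gradients, where $\Delta$ is the initial gap and $\sigma^2$ the variance. The bound contains no curvature, diameter or logarithm. A parameter $M$ that measures the failure of sample convexity adds $\mathcal O(M\sigma\Delta\eps^{-3})$. We prove that every term is optimal among randomized algorithms that query sample gradients. The $\eps^{-3}$ lower bound holds on a fixed hyperbolic plane, for geodesically convex objectives, even if samples can be revisited freely. So convexity of the objective, which gives the exponent $2$ in Euclidean space, does not improve on the nonconvex exponent $3$ there, while convexity of the samples does.
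\end{abstract}

\section{Introduction}

Let $\mathcal M$ be a complete connected Riemannian manifold. We study
\[
\min_{\omega\in\mathcal M} f(\omega):=\E[f_\xi(\omega)],\tag{P}
\]
which is a finite sum when $\xi$ is uniform on $\{1,\dots,n\}$. The goal is an \emph{$\eps$-stationary} point, that is, a random point $\omega_a$ with $\E\|\grad f(\omega_a)\|^2\le\eps^2$. This criterion is natural in robust covariance estimation and in scaling problems. There the manifold is noncompact, and a minimizer may be very far away or may not exist.

Three standard search directions for (P) are those of R-SGD \cite{Bonnabel}, R-SVRG \cite{ZRS,SKM} and R-SRG \cite{KSM}, the last being the Riemannian form of SARAH \cite{SARAH}. Mixtures of the recursive direction with an unbiased one were introduced in \cite{STORM,TD} and carried to manifolds in \cite{HG}. Yang's R-SHG algorithm \cite{Yang} mixes all three, and Yang observes that varying the weights can take over the usual role of a varying step size. However, the fixed-step theorems of \cite{Yang} compute a full gradient every $m$ iterations, take a step of order at most $m^{-3/2}$, and assume that the iterates stay in a compact set. This leads to our question: \emph{with no outer loop and a step fixed at order $1/L$, how fast can the weights make R-SHG converge?}

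For smooth samples, R-SPIDER \cite{RSPIDER} finds an $\eps$-stationary point with $\mathcal O(\eps^{-3})$ gradients, independently of the curvature. This is optimal for nonconvex functions in high dimension \cite{Arjevani}. In Euclidean space, convexity of $f$ lowers the cost to $\eps^{-2}$ up to logarithms, by regularization \cite{AZ,Foster}. See also \cite{KA}, where anchoring and recursive momentum give an $\mathcal O(\eps^{-2})$ last-iterate bound for monotone problems. On manifolds, such use of distances to a reference point typically brings in the curvature and the diameter \cite{ZS}. The work \cite{Shu} removes curvature lower bounds from rates for function values.

Two lines of work are closest to our upper bounds. ROOT-SGD \cite{ROOT} uses a constant step with the recursive weight $1-1/t$, and is analysed for strongly convex Euclidean objectives. For other recent analyses of the same recursion see \cite{Jiang}. The analysis of SARAH \cite{SARAH}, transferred to compact regions of a manifold in \cite{KSM}, uses convexity of the samples to charge the estimation error to the decrease of the search direction. With restarts, this idea gives $\mathcal O(\eps^{-2}\log(1/\eps))$ in Euclidean space under an additional growth condition of the form $f-f^*\le C_1\|\nabla f\|^2+C_2$ \cite{iSARAH}. We combine it with the potential function of \cite{STORM}. The resulting inequality involves only the geodesic of the current step, so curvature never enters.

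Our \textbf{contributions} are as follows.

1) For geodesically convex samples, R-SHG with step $1/(4L)$, one sample per iteration and no full gradient has last-iterate rate $\mathcal O(\log T/T)$ in squared gradient norm. Using at most three samples per iteration on average removes the logarithm (Theorem \ref{T1}). For finite sums, the R-SVRG term gives the rate $\mathcal O(1/T)$ with $\mathcal O(\log T)$ full gradients and no variance bound (Theorem \ref{T3}).

2) We use a condition with a parameter $M\in[0,L]$ that interpolates between convex samples and mean-square smooth samples. With the same step, the number of gradients needed is of order
\begin{equation}\label{main}
\frac{L\Delta+\sigma^2}{\eps^2}+\frac{M\sigma\Delta}{\eps^3}
\end{equation}
(Theorem \ref{T2}). This replaces $L$ by $M$ in the leading term of the usual $\eps^{-3}$ bound.

3) The last term of \eqref{main} is necessary on a hyperbolic plane whose curvature does not depend on $\eps$, even when $f$ is geodesically convex (Theorem \ref{T4}). We use the volume argument of Hamilton and Moitra \cite{HM}. The new difficulty is that an algorithm can cancel noise by evaluating one sample at several points, as R-SHG does. We control this by an interpolation estimate in the Bergman space.

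4) The other two terms are necessary as well. Hence \eqref{main} is the curvature-free complexity of (P) up to universal constants (Corollary \ref{C2}).

Section 2 gives the assumptions, Section 3 the algorithm and its convergence, and Section 4 the lower bounds. Section 5 concludes. The lemmas are proved in Appendix \ref{secA}.

Notation: $f^*=\inf f$, and $\preceq$ is the order of self-adjoint operators. Constants in $\mathcal O(\cdot)$ are universal in all complexity bounds that we prove.

\section{Preliminaries and Assumptions}

\subsection{Preliminaries}

We write $\Exp$ for the exponential map and view $\Hess f(\omega)$ as a self-adjoint operator on $T_\omega\mathcal M$. Parallel transport along a geodesic is an isometry and preserves the velocity of that geodesic. A $C^2$ function is geodesically convex (\emph{g-convex}) if its Hessian is positive semidefinite. The function $f$ is \emph{$\tau$-gradient dominated} if $f-f^*\le\tau\|\grad f\|^2$. For a batch $I$ of independent samples, $f_I$ is the average of the $f_\xi$ over $\xi\in I$.

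\subsection{Assumptions}

\noindent\textbf{Assumption 1.} The functions $f$ and $f_\xi$ are $C^2$, with $\E\grad f_\xi=\grad f$ and $\E\Hess f_\xi=\Hess f$. The initial point satisfies $f(\omega_0)-f^*\le\Delta$.

\medskip
\noindent\textbf{Assumption 2.} At every point, $\E\|\grad f_\xi-\grad f\|^2\le\sigma^2$.

\medskip
\noindent\textbf{Assumption 3.} There are $L>0$ and $M\in[0,L]$ such that, at every point,
\[
\E\big[(\Hess f_\xi)^2\big]\preceq L\Hess f+M^2\,\Id .
\]

Assumption 3 covers three familiar cases.
\begin{itemize}
\item If $0\preceq\Hess f_\xi\preceq L\,\Id$, it holds with $M=0$.
\item If $-\ell\,\Id\preceq\Hess f_\xi\preceq L_0\Id$ with $0\le\ell\le L_0$, it holds with $L=2L_0$ and $M^2=3L_0\ell$. To see this, expand $(\Hess f_\xi+\ell\,\Id)(L_0\Id-\Hess f_\xi)\succeq0$. The quantity $\sqrt{L_0\ell}$ is known from Euclidean finite sums \cite{LY}.
\item If $\E[(\Hess f_\xi)^2]\preceq L_0^2\Id$, which is mean-square smoothness, it holds with $L=M=2L_0$.
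\end{itemize}

As an example, take the positive definite $d\times d$ matrices of determinant one with the affine-invariant metric. Let $f_\xi(P)=\log(\xi^\top P\xi)$ for a random unit vector $\xi$, which is the loss behind Tyler's estimator. Put $u=P^{1/2}\xi/\|P^{1/2}\xi\|$. Along the geodesic $P^{1/2}e^{tX}P^{1/2}$, the first two derivatives of $f_\xi$ at $t=0$ are $u^\top Xu$ and $u^\top X^2u-(u^\top Xu)^2$. So we may take $L=\sigma=1$ and $M=0$. The gradient norm is $\|\E uu^\top-\Id/d\|_F$, the deviation from radial isotropy.

Assumption 3 is used only through the following lemma.

\begin{lemma}\label{L1}
Suppose Assumptions 1 and 3 hold. Then $-(M^2/L)\Id\preceq\Hess f\preceq2L\,\Id$ and $\|\grad f\|^2\le4L(f-f^*)$. Moreover, let $y=\Exp_x(\eta)$, and let $\Gamma$ be parallel transport along $s\mapsto\Exp_x(s\eta)$, $s\in[0,1]$. Then
\begin{equation}\label{coco}
\E\|\grad f_\xi(y)-\Gamma\grad f_\xi(x)\|^2\le L\langle\grad f(y)-\Gamma\grad f(x),\Gamma\eta\rangle+M^2\|\eta\|^2 .
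\end{equation}
\end{lemma}

\section{Riemannian Stochastic Hybrid Gradient Algorithm with a Fixed Step Size}

Algorithm \ref{Alg1} uses the direction of \cite{Yang} in a single loop, and never resets it. Here $\Gamma_t$ is parallel transport along the geodesic of step $t$, which need not be minimizing. The map $\tilde\Gamma_t$ is parallel transport along a measurably chosen minimizing geodesic from the reference point $\tilde\omega$ to $\omega_t$.

\begin{algorithm}[ht]
\caption{Single-loop R-SHG with a fixed step size}\label{Alg1}
\begin{algorithmic}[1]
\State \textbf{Input:} $\omega_0$, $T$, batch sizes $b_t$, weights $\psi_t\in(0,1)$ and $\phi_t\in[0,1-\psi_t]$, probabilities $p_t$.
\State Set $\alpha=1/(4L)$ and $V_0=0$.
\For{$t=1,\dots,T$}
\State $\omega_t=\Exp_{\omega_{t-1}}(-\alpha V_{t-1})$.
\State With probability $p_t$, independently of the past, set $\tilde\omega=\omega_t$ and compute $\grad f(\tilde\omega)$.
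\State Draw a fresh batch $I_t$ of size $b_t$ and set
\begin{align*}
V_t={}&\phi_t\Big(\grad f_{I_t}(\omega_t)-\tilde\Gamma_t\big(\grad f_{I_t}(\tilde\omega)-\grad f(\tilde\omega)\big)\Big)\\
&+\psi_t\Big(\grad f_{I_t}(\omega_t)-\Gamma_t\big(\grad f_{I_t}(\omega_{t-1})-V_{t-1}\big)\Big)\\
&+(1-\phi_t-\psi_t)\grad f_{I_t}(\omega_t).
\end{align*}
\EndFor
\State \textbf{Output:} $\omega_a=\omega_T$ (option 1), or $\omega_a$ uniform among $\omega_0,\dots,\omega_{T-1}$ (option 2).
\end{algorithmic}
\end{algorithm}

When $\phi_t\equiv0$ we take $p_t\equiv0$, so no full gradient is computed and each sample is evaluated twice. Otherwise we take $p_1=1$.

Let $\F_t$ be generated by all randomness before $I_t$ is drawn, and put
\[
g_t=\grad f(\omega_t),\qquad e_t=V_t-g_t,\qquad a_t=\frac{\psi_t}{1-\psi_t}.
\]
Write the sum of the first and third terms of $V_t$ as $(1-\psi_t)U_t$. Then $\E[U_t|\F_t]=g_t$. Let $s_t^2=\E[\|U_t-g_t\|^2|\F_t]$. If $\phi_t=0$, Assumption 2 gives $s_t^2\le\sigma^2/b_t$. All our upper bounds follow from one inequality.

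\begin{lemma}\label{L2}
Suppose Assumptions 1 and 3 hold. Let $b\ge1$, and suppose that $a_1=6$ and, for all $t\ge1$,
\begin{equation}\label{cond}
b_t\ge b,\qquad 6\le a_{t+1}\le a_t+1,\qquad 5a_tM^2\le bL^2 .
\end{equation}
Define
\[
A_t=\|e_t\|^2+\frac1b\|V_t\|^2,\qquad
\Phi_t=\Big(a_{t+1}+\frac12\Big)A_t+\frac{1+2/b}{\alpha}\big(f(\omega_t)-f^*\big).
\]
Then $\Phi_0\le38L\Delta$, and for $t\ge1$,
\begin{equation}\label{energy}
\E[\Phi_t|\F_t]\le\Phi_{t-1}-\frac12\|g_{t-1}\|^2-\frac18\|V_{t-1}\|^2+\frac{4s_t^2}{a_t}.
\end{equation}
\end{lemma}

\subsection{Samples are convex}

When $M=0$, the last condition in \eqref{cond} is void. So $a_t$ can grow linearly for ever.

\begin{theorem}\label{T1}
Suppose Assumptions 1--3 hold with $M=0$. Run Algorithm \ref{Alg1} with $\phi_t=0$ and $\psi_t=1-1/(t+6)$.

(a) If $b_t\equiv1$, then for every $T\ge1$,
\[
\E\|\grad f(\omega_T)\|^2\le\frac{76L\Delta+8\sigma^2\log(1+T/5)}{T+6}.
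\]
Moreover, for each $p>1$, the sequence $t\|\grad f(\omega_t)\|^2/\log^p(t+2)$ is almost surely bounded.

(b) If $b_t=\lceil\sqrt{T/t}\,\rceil$, then at most $6T$ sample gradients are evaluated, and
\[
\E\|\grad f(\omega_T)\|^2\le\frac{76L\Delta+16\sigma^2}{T+6}.
\]
\end{theorem}

\begin{remark}
In (a) only the weight varies with time, and only $L$ has to be known. Neither part assumes that the iterates are bounded or that a minimizer exists.
\end{remark}

\begin{proof}
Apply Lemma \ref{L2} with $b=1$ and $a_t=t+5$. Since $g_T=V_T-e_T$, we have
\begin{equation}\label{last}
\Phi_T\ge\tfrac12\big(T+\tfrac{13}2\big)\|g_T\|^2 .
\end{equation}
Summing \eqref{energy} gives
\[
\E\Phi_T\le38L\Delta+4\sigma^2\sum_{t=1}^T\frac1{(t+5)b_t}.
\]
In (a) the sum is at most $\log(1+T/5)$. In (b) it is at most $T^{-1/2}\sum_{t\le T}t^{-1/2}\le2$, and $\sum_{t\le T}b_t\le3T$. This proves both bounds.

For the almost sure claim, let $l_t=\log^p(t+2)$. By \eqref{energy},
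\[
\frac{\Phi_t}{l_t}+\sum_{j>t}\frac{4\sigma^2}{(j+5)l_j}
\]
is a finite nonnegative supermartingale with respect to $(\F_{t+1})$. It is therefore almost surely bounded, and \eqref{last} applies.
\end{proof}

\subsection{Samples are not convex}

For general $M$ we stop the growth of $a_t$ at a finite level and enlarge the batches. The step is unchanged, and $f$ need not be g-convex.

\begin{theorem}\label{T2}
Suppose Assumptions 1--3 hold and $0<\eps^2\le L\Delta$. Let
\[
b=\max\Big\{30,\frac{9M\sigma}{L\eps}\Big\},\qquad
\bar a=\max\Big\{6,\frac{16\sigma^2}{b\eps^2}\Big\},\qquad
T=\Big\lceil\frac{152L\Delta+32\sigma^2/b}{\eps^2}\Big\rceil .
\]
Run Algorithm \ref{Alg1} with option 2, $\phi_t=0$, $\psi_t=a_t/(1+a_t)$ and $b_t=\lceil b\sqrt{\bar a/a_t}\,\rceil$, where $a_t=\min\{t+5,\bar a\}$. Then $\omega_a$ is $\eps$-stationary, and the number of sample gradients evaluated is
\[
\mathcal O\Big(\frac{L\Delta+\sigma^2}{\eps^2}+\frac{M\sigma\Delta}{\eps^3}\Big).
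\]
\end{theorem}

\begin{proof}
We have $30M^2\le bL^2$ and $80\sigma^2M^2\le b^2L^2\eps^2$. Hence $5\bar aM^2\le bL^2$, and \eqref{cond} holds. Since $\sum_{t\le T}a_t^{-1/2}\le2\sqrt{\bar a}+T/\sqrt{\bar a}$, we get
\[
\sum_{t=1}^T\frac1{a_tb_t}\le\frac2b+\frac T{b\bar a},\qquad
\sum_{t=1}^Tb_t\le2b(2\bar a+T).
\]
Summing \eqref{energy} and using $\Phi_T\ge0$ gives
\[
\frac1T\sum_{t=0}^{T-1}\E\|g_t\|^2\le\frac{76L\Delta+16\sigma^2/b}{T}+\frac{8\sigma^2}{b\bar a}\le\eps^2 .
\]
Because $L\Delta\ge\eps^2$, we have $b(2\bar a+T)=\mathcal O((bL\Delta+\sigma^2)/\eps^2)$. Substituting $b$ gives the stated cost.
\end{proof}

\subsection{Special case 1: finite sums}

For a finite sum we give the weight $1-\psi_t$ to the R-SVRG term, which makes Assumption 2 unnecessary. The reference point is refreshed at random, as in loopless SVRG \cite{KHR}, with a decreasing probability.

\begin{theorem}\label{T3}
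Let $f=\frac1n\sum_{i=1}^nf_i$ satisfy Assumptions 1 and 3 with $M=0$. Run Algorithm \ref{Alg1} with $b_t=1$, $\phi_t=1-\psi_t=1/(t+6)$ and $p_t=\min\{1,32/t\}$. Then for every $T\ge1$,
\[
\E\|\grad f(\omega_T)\|^2\le\frac{76L\Delta}{T+5}.
\]
The expected number of component gradients evaluated is at most $3T+32n(1+\log T)$.
\end{theorem}

\begin{remark}
The cost of an $\eps$-stationary point is thus $\mathcal O(n\log(2+L\Delta/\eps^2)+L\Delta/\eps^2)$. The curvature-free bound of \cite{RSPIDER}, which does not use convexity, is $\mathcal O(n+\sqrt nL\Delta/\eps^2)$.
\end{remark}

\begin{proof}
Let $k(t)\le t$ be the time of the latest refresh. Then $\dist(\omega_{k(t)},\omega_t)\le\alpha\sum_{j=k(t)}^{t-1}\|V_j\|$. Bounding a variance by a second moment and applying \eqref{coco} to the minimizing geodesic gives
\[
4s_t^2\le\sum_{j=k(t)}^{t-1}\|V_j\|\big(\|g_t\|+\|g_{k(t)}\|\big).
\]
By $xy\le2x^2+y^2/8$ and $a_t=t+5$,
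\begin{equation}\label{svrg}
\frac{4s_t^2}{a_t}\le\frac4{t+1}\sum_{j=k(t)}^{t-1}\|V_j\|^2+\frac18\|g_t\|^2+\frac18\|g_{k(t)}\|^2 .
\end{equation}
For $1\le j\le t$ let $q_{j,t}=\prod_{i=j+1}^t(1-p_i)$. The event $\{k(t)\le j\}$ has probability $q_{j,t}$ and is independent of $V_j$. The event $\{k(t)=j\}$ has probability $p_jq_{j,t}$ and is independent of $g_j$, because $\omega_j$ is computed before the $j$th coin is tossed. Since $1-p_i\le e^{-32/i}$, we have $q_{j,t}\le((j+1)/(t+1))^{32}$. Comparison with integrals gives
\[
\sum_{t>j}\frac{q_{j,t}}{t+1}\le\frac1{32},\qquad
p_j\sum_{t\ge j}q_{j,t}\le p_j\Big(1+\frac{j+1}{31}\Big)\le3 .
\]
Summing \eqref{svrg} therefore yields
\[
\sum_{t=1}^T\E\frac{4s_t^2}{a_t}\le\frac18\sum_{j=1}^{T-1}\E\|V_j\|^2+\frac12\sum_{j=1}^T\E\|g_j\|^2 .
\]
Lemma \ref{L2} with $b=1$ now gives $\E\Phi_T\le38L\Delta+\frac12\E\|g_T\|^2$, and \eqref{last} proves the rate. The cost follows from $\sum_{t\le T}p_t\le32(1+\log T)$.
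\end{proof}

\subsection{Special case 2: gradient dominated functions}

\begin{corollary}\label{C1}
Suppose Assumptions 1--3 hold with $M=0$, $f$ is $\tau$-gradient dominated, and $0<\eps^2\le L\Delta$. Repeated use of Theorem \ref{T1}(b) finds an $\eps$-stationary point with $\mathcal O\big((1+L\tau)\log(4L\Delta/\eps^2)+\sigma^2/\eps^2\big)$ sample gradients.
\end{corollary}

\begin{proof}
Let $\eps_k^2=2^{2-k}L\Delta$. Start run $k$ at the output of run $k-1$, with horizon $T_k=\lceil\max\{304L\tau,32\sigma^2/\eps_k^2\}\rceil$. Let $G_k$ be the expected squared gradient norm at its output. Lemma \ref{L1} gives $G_0\le\eps_0^2$. By induction,
\[
G_k\le\frac{76L\tau G_{k-1}+16\sigma^2}{T_k}\le\frac{\eps_{k-1}^2}4+\frac{\eps_k^2}2=\eps_k^2 .
\]
Stop at the first $k$ with $\eps_k\le\eps$ and add up the horizons.
\end{proof}

\section{Lower Bounds for Geodesically Convex Objectives}

We allow the following algorithms. Independent samples $\xi_1,\xi_2,\dots$ are drawn and hidden. A query $(i,\omega)$ returns $\grad f_{\xi_i}(\omega)$. The algorithm knows the manifold and all parameters, may be randomized, chooses at most $N$ queries adaptively, and outputs any point. It may return to an old sample at any time. Function values are not observed.

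We build the hard instances in curvature $-1$ and rescale them. For $\rho>0$, multiply the metric by $\rho^2$ and all functions by $4\eps\rho$. Then gradient norms are multiplied by $4\eps$, Hessians are multiplied by $4\eps/\rho$, and the curvature becomes $-\rho^{-2}$. We call this \emph{rescaling by $\rho$}.

\subsection{The noise term}

Equip the unit disc $\mathbb D$ with the metric $4|dz|^2/(1-|z|^2)^2$. For $w\in\mathbb D$ let
\begin{equation}\label{Fw}
F_w(z)=2\log\cosh\frac{\dist(z,w)}2=\log\frac{|1-\bar wz|^2}{(1-|z|^2)(1-|w|^2)} .
\end{equation}
The difference $F_w-F_0$ is harmonic. More precisely,
\begin{equation}\label{uw}
dF_w=dF_0+\re(u_w\,dz),\qquad u_w(z)=-\frac{2\bar w}{1-\bar wz}.
\end{equation}
We hide it in harmonic noise. Let $\zeta_1,\zeta_2,\dots$ have independent standard normal real and imaginary parts, and put
\[
W(z)=\re\sum_{k\ge1}\frac{\zeta_kz^k}{\sqrt k},\qquad h(z)=\sum_{k\ge1}\zeta_k\sqrt k\,z^{k-1}.
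\]
Almost surely both series converge locally uniformly, and $dW=\re(h\,dz)$. The function $h$ is one of the classical hyperbolic Gaussian analytic functions \cite{HKPV}.

\begin{lemma}\label{L3}
At every $z\in\mathbb D$, we have $\|\grad F_w\|=\tanh(\dist(z,w)/2)$ and $0\preceq\Hess F_w\preceq\Id$. The gradient and Hessian of $W$ have mean zero, $\E\|\grad W\|^2=\frac12$, and $\E[(\Hess W)^2]=\frac14\Id$.
\end{lemma}

Let $\mathcal A$ be the Bergman space of holomorphic functions on $\mathbb D$, with norm $\|v\|_{\mathcal A}^2=\frac1\pi\int_{\mathbb D}|v|^2dA$, where $dA$ is Euclidean area. The functions $\sqrt k\,z^{k-1}$ form an orthonormal basis. The norm of $u_w$ is unbounded as $|w|\to1$. The next lemma shows that each evaluation point accounts for only a bounded part of its square.

\begin{lemma}\label{L4}
For all $w,z_1,\dots,z_K\in\mathbb D$ there is $v\in\mathcal A$ with $v(z_j)=u_w(z_j)$ for every $j$ and $\|v\|_{\mathcal A}^2\le32\pi K$.
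\end{lemma}

\begin{lemma}\label{L5}
Let the samples be independent copies of $F_w+\nu W$, where $\nu>0$. Fix an algorithm with $N$ queries, and let $\mathbb P_w$ be the joint law of its random seed and the answers. Then $\KL(\mathbb P_w\|\mathbb P_0)\le16\pi N/\nu^2$ for every $w\in\mathbb D$.
\end{lemma}

\begin{theorem}\label{T4}
Let $0<M\le L$, $\sigma\ge4\eps$ and $M\Delta\ge40\sigma\eps$. Let $\mathcal M$ be the hyperbolic plane of curvature $-M^2/\sigma^2$. Suppose an algorithm with $N$ queries returns an $\eps$-stationary point whenever Assumptions 1--3 hold and $f$ is g-convex. Then
\[
N\ge\frac{M\sigma\Delta}{2048\pi\,\eps^3}.
\]
\end{theorem}

\begin{remark}
With $L=M=\sigma=\Delta=1$, Theorems \ref{T2} and \ref{T4} show that g-convex objectives on the standard hyperbolic plane have complexity $\Theta(\eps^{-3})$. In Euclidean space of any dimension, the same class has complexity $\eps^{-2}$ up to logarithms \cite{Foster}. In particular, the hypothesis $M=0$ in Theorem \ref{T1} cannot be replaced by g-convexity of $f$, whatever algorithm is used.
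\end{remark}

\begin{proof}
Put $\nu=\sigma/(4\eps)$, $\rho=\sigma/M$ and $r=\Delta/(4\eps\rho)$, so that $r\ge10$. Distances in this proof are measured before rescaling. Take $\omega_0=0$ and $\dist(0,w)=r$, and rescale the samples $F_w+\nu W$ by $\rho$.

We first check the assumptions, using Lemma \ref{L3}. The initial gap is $4\eps\rho F_w(0)\le4\eps\rho r=\Delta$. The variance is $\sigma^2/2$. Since $4\eps/\rho\le M\le L$, we have $0\preceq\Hess f\preceq L\,\Id$, and
\[
\E[(\Hess f_\xi)^2]=(\Hess f)^2+\tfrac14M^2\Id\preceq L\Hess f+M^2\Id .
\]

Now let $w$ be uniform on $J=\lfloor\frac12\sinh r\rfloor\ge e^{r-2}$ equally spaced points of the circle of radius $r$ about $0$. By the hyperbolic law of cosines, the distance $d$ between two of them satisfies
\[
\sinh(d/2)\ge\sinh r\,\sin(\pi/J)\ge\frac{2\sinh r}J\ge4 .
\]
Hence $d>4$. If $\dist(\omega_a,w)>2$, then $\|\grad f(\omega_a)\|\ge4\eps\tanh1>3\eps$. By Markov's inequality this has probability at most $1/9$. So the candidate nearest to $\omega_a$ equals $w$ with probability at least $8/9$.

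By Fano's inequality, the mutual information between $w$ and the pair (seed, answers) is at least $\frac89\log J-\log2\ge r/2$. It is also at most the average of $\KL(\mathbb P_w\|\mathbb Q)$ over $w$, for any fixed law $\mathbb Q$. Taking $\mathbb Q=\mathbb P_0$ and using Lemma \ref{L5} gives $N\ge r\nu^2/(32\pi)$, which is the claim.
\end{proof}

\subsection{The remaining terms}

The term $\sigma^2/\eps^2$ is the usual cost of estimating a mean. The term $L\Delta/\eps^2$ reflects the obstruction to acceleration in negative curvature. This was found in \cite{HM}, and proved for exact oracles and deterministic algorithms, up to logarithms, in \cite{CB1,CB2}. We give a direct proof of the version that we need.

\begin{lemma}\label{L6}
Equip $\{(x,y):y>0\}$ with the metric $(dx^2+dy^2)/y^2$. There is a universal $C>0$ with the following property. For every $k\ge1$ and $\theta\in\{\pm1\}^k$ there are a smooth function $G_\theta$ and closed intervals $D_0\supset\dots\supset D_k$ such that:

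(i) $D_j$ depends only on $\theta_1,\dots,\theta_j$, and its $2^j$ versions are pairwise disjoint;

(ii) if $x\notin D_j$, then $\grad G_\theta(x,y)$ is determined by $x,y,\theta_1,\dots,\theta_j$;

(iii) $0\preceq\Hess G_\theta\preceq3\,\Id$ and $G_\theta(0,1)-\inf G_\theta\le Ck$;

(iv) $\|\grad G_\theta(x,y)\|^2\ge1/5$ if $x\notin D_k$.
\end{lemma}

\begin{theorem}\label{T5}
There are universal $c,C_0>0$ such that the following holds when $L\Delta\ge C_0\eps^2$. Suppose an algorithm with $N$ queries returns an $\eps$-stationary point for every instance on $\mathcal M$ that satisfies Assumptions 1 and 2 and has $0\preceq\Hess f_\xi\preceq L\,\Id$.

(a) If $\mathcal M=\mathbb R$, then $N\ge\sigma^2/(18\eps^2)$.

(b) If $\mathcal M$ is the hyperbolic plane of curvature $-L^2/(12\eps)^2$, then $N\ge cL\Delta/\eps^2$.
\end{theorem}

\begin{proof}
(a) We may assume $\sigma>0$. Take $\omega_0=0$ and $f_\xi(x)=Lx^2/2-\xi x$, where $\xi$ is normal with mean $\pm3\eps$ and variance $\sigma^2$. The gap is $9\eps^2/(2L)\le\Delta$. The output has the sign of the mean with probability at least $8/9$. So the two laws of the output are at total variation distance at least $7/9$. At most $N$ samples are seen, and Pinsker's inequality gives $18N\eps^2/\sigma^2\ge2(7/9)^2>1$.

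(b) Let $k=\lfloor L\Delta/(48C\eps^2)\rfloor$ and let $\theta$ be uniform. Take $\omega_0=(0,1)$, and let every sample equal $G_\theta$ rescaled by $\rho=12\eps/L$. This instance is admissible by (iii). By (iv), the first coordinate of the output lies in $D_k$ with probability at least $11/16$.

Count the output as query $N+1$. After a query at $(x,y)$, disclose $\theta_1,\dots,\theta_j$, where $j$ is the first index with $x\notin D_j$, or $j=k$ if there is none. By (ii), the disclosed signs determine the answer. Whether disclosure stops at $j$ depends only on $x$ and $\theta_1,\dots,\theta_j$. Hence the undisclosed signs remain uniform given the past.

Suppose $m$ signs are known. The next query discloses more than $i$ new signs only if $x\in D_{m+i}$. By (i), this has conditional probability at most $2^{-i}$. So each query discloses at most $2$ new signs in expectation. An output with $x\in D_k$ discloses all $k$ signs. Therefore $2(N+1)\ge11k/16$, which proves (b) for $C_0$ large enough.
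\end{proof}

\begin{corollary}\label{C2}
Let $0\le M\le L$, $\sigma\ge0$ and $L\Delta\ge C_0\eps^2$. In the worst case over complete manifolds, the number of queries needed to find an $\eps$-stationary point under Assumptions 1--3 is
\[
\Theta\Big(\frac{L\Delta+\sigma^2}{\eps^2}+\frac{M\sigma\Delta}{\eps^3}\Big).
\]
The same holds if $f$ is required to be g-convex and $\dim\mathcal M\le2$.
\end{corollary}

\begin{proof}
Theorem \ref{T2} gives the upper bound, and Theorem \ref{T5} gives the first term of the lower bound. If Theorem \ref{T4} applies, it gives the second term. Otherwise $\sigma<4\eps$ or $M\Delta<40\sigma\eps$, and the second term is at most $40$ times the first.
\end{proof}

\section{Conclusions}

With suitable weights and batch sizes, R-SHG needs neither an outer loop nor a decaying step, and it attains the optimal curvature-free complexity under Assumptions 1--3. On the hyperbolic plane, convex samples give the exponent $2$, whereas a convex average leaves it at $3$.

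Our analysis uses the exponential map and parallel transport, and does not cover general retractions and vector transports. Theorem \ref{T4} concerns gradient oracles, and its samples are smooth in mean square but not uniformly. We do not know whether the logarithms in Theorems \ref{T1}(a) and \ref{T3} can be removed.

\appendix
\section{Proofs of the lemmas}\label{secA}

\begin{proof}[Proof of Lemma \ref{L1}]
By Jensen's inequality, $(\Hess f)^2\preceq\E[(\Hess f_\xi)^2]$. So every eigenvalue $\lambda$ of $\Hess f$ satisfies $\lambda^2\le L\lambda+M^2$, which gives $-M^2/L\le\lambda\le2L$. Consequently
\[
f^*\le f\big(\Exp_x(-\grad f(x)/(2L))\big)\le f(x)-\|\grad f(x)\|^2/(4L).
\]
For \eqref{coco}, identify the tangent spaces along the geodesic by parallel transport. Let $H_\xi(s)$ and $H(s)$ be the Hessians of $f_\xi$ and $f$ at time $s$. The left side of \eqref{coco} is
\[
\E\Big\|\int_0^1H_\xi(s)\eta\,ds\Big\|^2\le\int_0^1\langle\eta,\E[H_\xi(s)^2]\eta\rangle\,ds\le L\Big\langle\int_0^1H(s)\eta\,ds,\eta\Big\rangle+M^2\|\eta\|^2 .
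\]
The last integral equals $\grad f(y)-\Gamma\grad f(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Since $V_0=0$, we have $A_0=\|g_0\|^2\le4L\Delta$. Hence $\Phi_0\le26L\Delta+12L\Delta$.

Fix $t\ge1$. All expectations below are conditional on $\F_t$. Write $\psi=\psi_t$, $\chi=1-\psi_t$, $a=a_t$, $\kappa=1/b$ and $\mu=\alpha M^2/L=M^2/(4L^2)$. Put
\[
v=\Gamma_tV_{t-1},\qquad \delta_\xi=\grad f_\xi(\omega_t)-\Gamma_t\grad f_\xi(\omega_{t-1}),\qquad \delta=\E\delta_\xi,\qquad X=\E\|\delta_\xi\|^2 .
\]
Jensen's inequality and \eqref{coco} with $\eta=-\alpha V_{t-1}$ give
\begin{equation}\label{A1}
\|\delta\|^2\le X,\qquad \langle\delta,v\rangle\le-4X+\mu\|v\|^2 .
\end{equation}
We have $V_t=\psi(v+\delta_{I_t})+\chi U_t$, where $\delta_{I_t}$ is the batch average of $\delta_\xi$. Its mean and variance satisfy
\[
\bar V:=\E V_t=\psi v+(\psi\delta+\chi g_t)=g_t+\psi\Gamma_te_{t-1},\qquad
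Q:=\E\|V_t-\bar V\|^2\le2\kappa\psi^2X+2\chi^2s_t^2 .
\]
Expanding the first expression for $\bar V$ and using \eqref{A1},
\[
\|\bar V\|^2\le\psi^2(1+2\mu)\|v\|^2+2\psi\chi\langle g_t,v\rangle+2\chi^2\|g_t\|^2-6\psi^2X .
\]
Now $\E A_t=\psi^2\|e_{t-1}\|^2+\kappa\|\bar V\|^2+(1+\kappa)Q$. Since $\kappa\le1$, the terms containing $X$ add up to at most $-2\kappa\psi^2X\le0$. Therefore
\[
\E A_t\le\psi^2A_{t-1}+2\kappa\mu\psi^2\|v\|^2+2\kappa\psi\chi\langle g_t,v\rangle+2\kappa\chi^2\|g_t\|^2+4\chi^2s_t^2 .
\]
Divide by $\psi\chi$, and use $1/(\psi\chi)=a+2+1/a$ and $\kappa\|g_t\|^2\le2\E A_t$. As $a+2-3/a\ge a+3/2$, we obtain
\begin{equation}\label{A2}
\Big(a+\frac32\Big)\E A_t\le aA_{t-1}+2a\kappa\mu\|v\|^2+2\kappa\langle g_t,v\rangle+\frac{4s_t^2}a .
\end{equation}

Next expand $f$ along the geodesic of step $t$, once from each end. The lower and upper Hessian bounds in Lemma \ref{L1} give, respectively,
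\begin{align}
\frac{f(\omega_t)-f(\omega_{t-1})}\alpha&\le-\langle g_t,v\rangle+\frac\mu2\|v\|^2,\label{A3}\\
\frac{f(\omega_t)-f(\omega_{t-1})}\alpha&\le-\langle g_{t-1},V_{t-1}\rangle+\frac14\|v\|^2=-\frac12\|g_{t-1}\|^2-\frac14\|v\|^2+\frac12\|e_{t-1}\|^2 .\label{A4}
\end{align}
Add \eqref{A2}, \eqref{A4} and $2\kappa$ times \eqref{A3}. The terms $\langle g_t,v\rangle$ cancel. By \eqref{cond}, the coefficient of $\|v\|^2$ is
\[
(2a+1)\kappa\mu-\frac14\le\frac{5aM^2}{8bL^2}-\frac14\le-\frac18 .
\]
Finally, $\|e_{t-1}\|^2\le A_{t-1}$ and $a+\frac32\ge a_{t+1}+\frac12$ give \eqref{energy}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
Write $d=\dist(z,w)$. By \eqref{Fw}, the radial derivative of $F_w$ is $\tanh(d/2)$. The radial eigenvalue of the Hessian is $\frac12(1-\tanh^2(d/2))$. The tangential one is $\tanh(d/2)\coth d=\frac12(1+\tanh^2(d/2))$. Both lie in $[0,1]$.

The field $h$ is centred Gaussian, with $\E[h(z)h(z')]=0$ and $\E[h(z)\overline{h(z')}]=2(1-z\overline{z'})^{-2}$. Every M\"obius automorphism $m$ of $\mathbb D$ satisfies
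\[
m'(z)\overline{m'(z')}\big(1-m(z)\overline{m(z')}\big)^{-2}=(1-z\overline{z'})^{-2}.
\]
So the law of $dW$ is invariant under a transitive group of isometries, and it suffices to compute at $0$. There the metric is four times the Euclidean one and the Christoffel symbols vanish. Thus $\|\grad W\|=|\zeta_1|/2$, and $\Hess W$ has eigenvalues $\pm\sqrt2|\zeta_2|/4$. Both derivatives are real-linear in the $\zeta_k$, and $\E|\zeta_k|^2=2$. The claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
The case $w=0$ is trivial, and after a rotation we may assume $0<w<1$. The map $\lambda(z)=(1+z)/(1-z)$ sends $\mathbb D$ conformally onto $\{\re\lambda>0\}$. Since $\lambda'/\lambda=2/(1-z^2)$,
\begin{equation}\label{A5}
|u_w(z)|=\frac2{|1/w-z|}\le\frac2{|1-z|}\le2\Big|\frac{\lambda'(z)}{\lambda(z)}\Big| .
\end{equation}
For $\re c>0$ define
\[
B_c(\lambda)=\frac{(\lambda-c)(\lambda-\bar c)}{(\lambda+\bar c)(\lambda+c)},\qquad\text{so that}\qquad
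1-B_c(\lambda)=\frac{4\lambda\re c}{(\lambda+c)(\lambda+\bar c)} .
\]
On the right half-plane, $B_c$ is holomorphic, $|B_c|\le1$ and $B_c(c)=0$. Let $c_j=\lambda(z_j)$ and
\[
v(z)=u_w(z)\Big(1-\prod_{j=1}^KB_{c_j}(\lambda(z))\Big).
\]
Then $v(z_j)=u_w(z_j)$. The quantity $|1-\prod_jB_{c_j}|$ is at most $2$, and by telescoping it is also at most $\sum_j|1-B_{c_j}|$. So its square is at most $2\sum_j|1-B_{c_j}|$. By \eqref{A5} and the change of variables $\lambda(z)=te^{i\vartheta}$,
\[
\|v\|_{\mathcal A}^2\le\frac8\pi\sum_j\int_{\re\lambda>0}\frac{|1-B_{c_j}(\lambda)|}{|\lambda|^2}\,dA
=\frac{32}\pi\sum_j\int_{-\pi/2}^{\pi/2}\int_0^\infty\frac{\re c_j\;dt\,d\vartheta}{|te^{i\vartheta}+c_j|\,|te^{i\vartheta}+\bar c_j|}.
\]
Fix $\vartheta$ and $c\in\{c_j,\bar c_j\}$. The point $-c$ is at distance at least $\re c$ from the ray $\{te^{i\vartheta}:t\ge0\}$. If $t_0e^{i\vartheta}$ is its nearest point on this convex set, then
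\[
|te^{i\vartheta}+c|^2\ge(\re c)^2+(t-t_0)^2\qquad(t\ge0).
\]
Hence $\int_0^\infty|te^{i\vartheta}+c|^{-2}dt\le\pi/\re c$. By the Cauchy--Schwarz inequality, each inner integral above is at most $\pi$. This gives $\|v\|_{\mathcal A}^2\le32\pi K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L5}]
We may condition on the seed and assume that the algorithm makes exactly $N$ distinct queries $(i_n,z_n)$. By \eqref{uw}, answer $n$ is equivalent to
\[
Y_n=u_w(z_n)+\nu h_{i_n}(z_n),
\]
where the $h_i$ are independent copies of $h$. Note that $u_0=0$.

Let $k_z(\cdot)=(1-\bar z\,\cdot)^{-2}$ be the reproducing kernel, so that $v(z)=\langle v,k_z\rangle_{\mathcal A}$. Kernels at distinct points are linearly independent. Write
\[
k_{z_n}=k_n^\perp+\sum_m\gamma_mk_{z_m},
\]
where $m$ runs over the earlier queries to sample $i_n$, and $k_n^\perp\ne0$ is orthogonal to their kernels.

Each query is a function of the earlier answers. By induction, conditioning on the past is therefore ordinary Gaussian conditioning at the points already queried. The covariance kernel of $h$ is twice the reproducing kernel. So, given the past, $Y_n-\sum_m\bar\gamma_mY_m$ is a complex Gaussian with mean $\langle u_w,k_n^\perp\rangle_{\mathcal A}$. Its real and imaginary parts are independent, each with variance $\nu^2\|k_n^\perp\|_{\mathcal A}^2$. The chain rule for relative entropy gives
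\[
\KL(\mathbb P_w\|\mathbb P_0)=\frac1{2\nu^2}\E_w\sum_{n=1}^N\frac{|\langle u_w,k_n^\perp\rangle_{\mathcal A}|^2}{\|k_n^\perp\|_{\mathcal A}^2}
=\frac1{2\nu^2}\E_w\sum_i\|\Pi_iu_w\|_{\mathcal A}^2 .
\]
Here $\Pi_i$ is the orthogonal projection onto the span of the kernels at the $K_i$ points where sample $i$ is queried. If $v$ agrees with $u_w$ at these points, then $\Pi_iu_w=\Pi_iv$. Lemma \ref{L4} thus gives $\|\Pi_iu_w\|_{\mathcal A}^2\le32\pi K_i$ for every realization. Since $\sum_iK_i=N$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L6}]
Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. For $0<\eta\le1/12$ put
\[
c_0=0,\qquad c_{j+1}=c_j+2\theta_{j+1}\eta^{j+1},\qquad D_j=[c_j-\eta^j,c_j+\eta^j].
\]
The two versions of $D_{j+1}$ inside $D_j$ are disjoint and lie within $\eta^j/4$ of $c_j$. This proves (i). Define
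\[
p(x)=x-\sum_{j=0}^{k-1}2\theta_{j+1}\eta^{j+1}\beta\Big(\frac{x-c_j}{\eta^j}\Big),\qquad q=p^2+\eta^{2k},\qquad
G_\theta=\log\big(y^2+q(x)\big)-\frac32\log y .
\]
Term $j$ of the sum is supported in $D_j$, which proves (ii).

We have $p(x)=x$ outside $D_0$ and $p(x)=x-c_k$ on $D_k$. Near a point of $D_j\setminus D_{j+1}$,
\[
p(x)=x-c_j-2\theta_{j+1}\eta^{j+1}\beta\big((x-c_j)/\eta^j\big).
\]
Hence $|p'-1|\le2\eta\|\beta'\|_\infty$ and $|pp''|\le4\eta\|\beta''\|_\infty$ everywhere. Fix a universal $\eta$ so small that $p'>0$, $|p'^2-1|\le0.1$ and $|pp''|\le0.1$. Then
\[
|q''-2|\le0.4,\qquad P:=\frac{q'^2}{4q}=\frac{p'^2p^2}{q}\le1.1 .
\]
Outside $D_k$ we have $|p|\ge\eta^k$, and so $P\ge0.45$ there.

Write $G=G_\theta$, $u=y^2/(y^2+q)\in(0,1)$ and $m=4u(1-u)\in(0,1]$. In the orthonormal frame $(y\partial_x,y\partial_y)$, the gradient has components $yG_x$ and $yG_y$, where $(yG_x)^2=Pm$ and $yG_y=2u-\frac32$. The Hessian $H$ has entries
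\begin{align*}
H_{11}&=y^2G_{xx}-yG_y=\tfrac32+u(q''-2)-Pm,\\
H_{12}&=y^2G_{xy}+yG_x=(1-2u)\,yG_x,\\
H_{22}&=y^2G_{yy}+yG_y=m .
\end{align*}
Since $(1-2u)^2=1-m$, we get
\[
\det H=m\big(\tfrac32+u(q''-2)-P\big)\ge0,\qquad H_{22}>0,\qquad \operatorname{tr}H\le3 .
\]
Thus $0\preceq H\preceq3\,\Id$. The inequality $y^2+q\ge y^{3/2}q^{1/4}$ gives $G\ge\frac k2\log\eta$. Also $q(0)\le5\eta^2$, so $G(0,1)\le\log2$. This proves (iii) with $C=\log(1/\eta)$.

Finally, let $x\notin D_k$ and $t=2u-1$. Then
\[
\|\grad G\|^2\ge0.45(1-t^2)+\big(t-\tfrac12\big)^2=0.55t^2-t+0.7>\tfrac15,
\]
which is (iv).
\end{proof}

\end{document}
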